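# The Price of Forgetting: Subgame Perfection with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimized Gradient Method (OGM) is minimax optimal for smooth convex minimization and stores two vectors. The Subgame Perfect Gradient Method (SPGM) stays optimal as first-order information is revealed, but stores all of it. We ask how much of subgame perfection survives when memory is limited, and show that the answer is asymptotically exactly one half. We develop a method that stores $O(\varepsilon^{-2})$ vectors, solves no conic subproblem, and comes within a factor $2+\varepsilon$ of the full-memory value in every subgame with sufficiently many rounds left. Conversely, guaranteeing a factor $2-\varepsilon$ in these subgames requires $\Omega(N)$ vectors, where $N$ is the iteration budget. For arbitrary deterministic algorithms in dimension $d>N$, it requires $\Omega(Nd)$ bits.

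## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with minimizer $x_\star$ and minimum $f_\star$. A first-order method starts at $x_0$ and, after $N$ oracle calls, seeks a point $x_N$ with a large payoff
$$
\frac{L\|x_0-x_\star\|^2/2}{f(x_N)-f_\star}. \tag{1}
$$
OGM [3, 4] guarantees a payoff of about $N^2/2$, which is optimal in the worst case [5]. Grimmer, Shu and Wang [1] introduced a stronger standard, subgame perfection: at every iteration, a method should be optimal over the functions consistent with what has been observed. Their method SPGM meets this standard, and its guarantee can exceed that of OGM by many orders of magnitude.

SPGM keeps every gradient. Its limited-memory variant [1, Section 5] performs almost identically in experiments, but is proved to match only OGM. This raises a question that minimax optimality cannot distinguish: *how close to subgame perfect can a method with limited memory be?*

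Our first contribution is the Portfolio Gradient Method, which uses bounded memory and loses only a factor of about two. Our second is a matching lower bound for every sublinear amount of memory.

The constant has a simple meaning. Suppose the history is worth $S$ iterations of OGM and $q$ oracle calls remain. With full memory the two add, giving a payoff of about $(S+q)^2/2$. A method that remembers only the best point can still obtain about $(S^2+q^2)/2$. The ratio is largest at $S=q$, and there we show that limited memory can do no better.

### 1.1 The minimization game with limited memory

We use the game of [1]. In round $n=0,\dots,N$, Alice selects $x_n\in x_0+\operatorname{span}\{g_0,\dots,g_{n-1}\}$. Bob replies with a value $f_n$ and a gradient $g_n$, remaining consistent with some $L$-smooth convex function that has a minimizer. Alice receives (1), read as $+\infty$ if the denominator vanishes.

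A subgame is specified by a *history* $\mathcal H=\{(x_i,f_i,g_i)\}_{i=0}^{n-1}$, with $1\le n\le N$, that obeys these rules. Its entries are *records*. We write $q=N-n$ for the number of calls left before the final move. The *guarantee* $\Gamma(\mathcal H)$ of a strategy is the infimum of (1), over all functions consistent with $\mathcal H$ and their minimizers, when the strategy selects $x_n,\dots,x_N$. The benchmark is the full-memory value $V(\mathcal H)$, given explicitly in (4) below.

**Definition.** A *$k$-vector strategy* assigns to each history a subspace $W(\mathcal H)$ of dimension at most $k$ and a move in $x_0+W(\mathcal H)$, where $W(\emptyset)=\{0\}$ and
$$
W(\mathcal H\cup\{(x_n,f_n,g_n)\})\subseteq W(\mathcal H)+\operatorname{span}\{x_n-x_0,\ g_n\}.
$$

Only vectors are counted. The choice of subspace and move may depend arbitrarily on the entire history. This model covers momentum methods, L-BFGS, aggregated bundles and limited-memory SPGM.

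### 1.2 The price of forgetting

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is an integer $q_\varepsilon$ with the following properties.*

1. *For all $N$ and $d$, Algorithm 1 with $\eta=\Theta(\varepsilon)$ is an $O(\varepsilon^{-2})$-vector strategy satisfying*
$$\Gamma(\mathcal H)\ge \frac{V(\mathcal H)}{2+\varepsilon}$$
*at every history with $q\ge q_\varepsilon$, and at every history that it goes on to generate from one.*

2. *For each $q\ge q_\varepsilon$ there is $c_q>0$ such that, if $1\le k\le c_qN$ and $d\ge N+1$, every $k$-vector strategy satisfies*
$$\Gamma(\mathcal H)\le \frac{V(\mathcal H)}{2-\varepsilon}<\infty$$
*at some history with $N-n=q$.*

Theorem 2 in Section 5 proves the second statement for arbitrary deterministic algorithms with $c_qNd$ bits of memory.

**Remark 1.** As in the game-theoretic definition of subgame perfection, we include histories whose queries the strategy did not choose. These arise in practice from warm starts or inserted heuristic steps. The first statement also covers all of the method's own histories once $N>q_\varepsilon$. The second uses histories of the former kind, much longer than $q$. We do not determine the best constant when only a method's own histories count.

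### 1.3 Related work

**Subgame perfect methods.** SPGM has been extended to unknown smoothness [7] and to nonsmooth problems [8]. Both papers use limited memory in practice and prove perfection with full memory. The closest work is that of Hallak [2], who computes the value of an arbitrary history. He also shows that deleting one inactive record can lower a later value by an arbitrarily large factor. This is compatible with Theorem 1, because deletion enlarges the class of consistent functions. We keep the class determined by the whole history. Our method achieves its guarantee on that class without computing $V(\mathcal H)$. We know of no earlier constant-factor comparison between a bounded-memory method and $V$.

**Memory in convex optimization.** Vernimmen et al. [10] determine the storage needed to implement a given fixed-step method. Memory–query tradeoffs for Lipschitz minimization [11, 12] concern budgets exceeding the dimension. For smooth problems with $N<d$, OGM rules out such a tradeoff for the minimax criterion. Our lower bounds show that one appears under the subgame criterion.

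**Techniques.** Enlarging the weight of a new cut as far as a potential inequality allows is the mechanism of gradient methods with memory [9]. Running copies with different starting times is familiar from adaptive regret [13], and exponential weights with retirement from covering algorithms [14]. The new ingredient is Lemma 3, which lets the copies share one query with asymptotically no loss. Our lower bound uses zero-chain functions [5, 15] in a robust form [16]. Revealing only at the end which item mattered is the indexing argument of streaming complexity. Section 5 adapts the counting argument for Yao's box problem [17].

### 1.4 Outline

Section 2 recalls the value of a subgame. Sections 3 and 4 prove the two halves of Theorem 1. Section 5 treats memory measured in bits. Three technical proofs are deferred to Appendix A.

## 2 Preliminaries

### 2.1 Cuts and the value of a subgame

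Rescale so that $L=1$, and let $R=\|x_0-x_\star\|$. Each record defines
$$
x_i^+=x_i-g_i,\qquad f_i^+=f_i-\tfrac12\|g_i\|^2,\qquad \ell_i(x)=f_i^++\langle g_i,x-x_i^+\rangle .
$$
We call $\ell_i$ its *cut*. The interpolation inequalities [6] and the descent lemma give
$$
\ell_j(x_i^+)\le f_i^+,\qquad \ell_j(x_\star)\le f_\star,\qquad f(x_i^+)\le f_i^+ . \tag{2}
$$
The *incumbent* $(y,v)$ is a pair $(x_i^+,f_i^+)$ with smallest $f_i^+$. Define
$$
\tau(\mathcal H)=\sup_{\lambda\ge0}\Big\{\sum_i\lambda_i:\ \tfrac12\Big\|\sum_i\lambda_ig_i\Big\|^2\le\sum_i\lambda_i(\ell_i(x_0)-v)\Big\},\qquad S=\sqrt{2\tau(\mathcal H)}. \tag{3}
$$
With the OGM maps $P(t)=t+1+\sqrt{1+2t}$ and $\bar P(t)=t+\frac{1+\sqrt{1+4t}}2$, put
$$
V(\mathcal H)=\bar P\big(P^q(\tau(\mathcal H))\big), \tag{4}
$$
where $P^q$ is the $q$-fold composition. By [2, Theorems 2.2 and 3.1], a full-memory strategy guarantees $V(\mathcal H)$, and no deterministic strategy guarantees more when $d\ge N+1$. For SPGM's own histories and span methods this goes back to [1, Theorem 1]. These results identify the benchmark. Our proofs use only formula (4).

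**Lemma 1.** *Let $\bar\sigma_q=\sqrt{2P^q(2)}$. Then $\bar\sigma_q\le q+2+\frac12\ln(q+1)$. For every history and every consistent function,*
$$
S\ge2,\qquad v-f_\star\le R^2/S^2,\qquad S+q\le\sqrt{2V(\mathcal H)}\le S+\bar\sigma_q .
$$

### 2.2 A factor of four from OGM

A constant factor is already easy to obtain.

**Proposition 1.** *There is a $4$-vector strategy with $\Gamma(\mathcal H)\ge V(\mathcal H)/4$ at every history.*

*Proof.* Store $g_0$, the incumbent, and the two vectors of OGM. After any query that the strategy did not propose, restart OGM from $x_0$. In round $N$, play the incumbent. The $i$th non-final OGM iterate satisfies $f_i^+-f_\star\le R^2/\bar\sigma_i^2$ [1, Section 2.2], and the last run reaches some $i\ge q$. By Lemma 1, the payoff is at least $\max\{S,\bar\sigma_q\}^2/2\ge V(\mathcal H)/4$. ∎

## 3 Limited-memory strategies for the minimization game

To improve on four, the remaining queries must build on the incumbent. OGM started from the incumbent, with $z=x_0$ and weight $s^2/2$, gives
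$$(s+q)^2(f(x_N)-f_\star)\le s^2(v-f_\star)+R^2 .$$
The best choice is $s=S^2/q$. However, a method with limited memory does not know $S$, or when $S$ has jumped. We therefore maintain such an inequality for a grid of weights and starting times.

### 3.1 The Portfolio Gradient Method

Let $1/\eta\ge10$ be an integer, and set $J=10/\eta^2$, $G=J/\eta$ and $\gamma=\eta/G$. A *phase* begins after record $0$, and again after any record whose query the method did not propose. The incumbent is updated after every record.

**Algorithm 1** (one phase, beginning with $K$ calls left).

There is one *certificate* for each pair $(a,s)$ with
$$a\in\{\lceil i\eta K\rceil:0\le i<1/\eta\},\qquad s\in\{\eta+i\eta K:0\le i\le9/\eta\},$$
so there are at most $J$. Certificate $E=(a,s)$ is created at the start of round $a$ of the phase, with $\sigma_E=s$, $z_E=x_0$ and clock $c_E=a$. It is then *active* for as long as $c_E<K$.

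For rounds $j=0,\dots,K-1$:

1. Give the active certificates weights $w_E\propto e^{-\gamma c_E}$ summing to one, and query
$$
x=\frac{y+\sum_E(2w_E/\sigma_E)\,z_E}{1+\sum_E2w_E/\sigma_E}.
$$
If none is active, query $y$.

2. Let $g$ and $\ell$ be the new gradient and cut. Let $v'$ be the new incumbent value, and put $\Delta=v-v'\ge0$.

3. For each active $E$, let $\rho_E$ be the largest $\rho\in[0,G]$ with
$$
\rho^2\|g\|^2\le\Delta+\frac{2\rho}{\sigma_E}\big(\ell(z_E)-v'\big). \tag{5}
$$
Update, in this order, $z_E\leftarrow z_E-\sigma_E\rho_Eg$, then $\sigma_E\leftarrow\sqrt{\sigma_E^2+2\sigma_E\rho_E}$, then $c_E\leftarrow c_E+\rho_E$.

Finally, play the incumbent as $x_N$.

Inequality (5) is a scalar quadratic and holds at $\rho=0$. The method stores at most $J+1$ vectors and $O(J)$ scalars, and uses $O(Jd)$ operations per round.

### 3.2 One query serves every certificate

**Lemma 2.** *Once $E$ is created, $\sigma_E^2(v-f_\star)+\|z_E-x_\star\|^2$ does not increase during the phase.*

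*Proof.* This is clear for inactive $E$. For active $E$, drop the subscript. The change in one round is
$$
-\sigma^2\Delta+2\sigma\rho(v'-f_\star)-2\sigma\rho\langle g,z-x_\star\rangle+\sigma^2\rho^2\|g\|^2 .
$$
By (2), $\langle g,z-x_\star\rangle=\ell(z)-\ell(x_\star)\ge\ell(z)-f_\star$. So the change is at most
$$\sigma^2\Big(\rho^2\|g\|^2-\Delta-\frac{2\rho}{\sigma}(\ell(z)-v')\Big),$$
which is nonpositive by (5). ∎

An OGM step devoted to one certificate advances it by about one unit. The next lemma shows that a shared step advances the *weighted average* of the clocks by the same amount, however many certificates there are.

**Lemma 3.** *In a round with an active certificate, either some $\rho_E=G$, or $\sum_Ew_E\rho_E\ge1$.*

*Proof.* Suppose neither holds. Choose $\rho_E'\in(\rho_E,G]$ with $\sum w_E\rho'_E\le1$. By Jensen's inequality, $\sum w_E/\rho'_E\ge1$. Each $\rho_E'$ violates (5), so
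$$
\sum_E\frac{2w_E}{\sigma_E}(\ell(z_E)-v')<\|g\|^2\sum_Ew_E\rho'_E-\Delta\sum_E\frac{w_E}{\rho_E'}\le\|g\|^2-\Delta .
$$
Add the inequality $\ell(y)-v'\le\Delta$, which follows from (2) for the old incumbent $y$. Since $\ell$ is affine, this gives
$$\Big(1+\sum_E\frac{2w_E}{\sigma_E}\Big)(\ell(x)-v')<\|g\|^2 .$$
But $\ell(x)=f(x)^++\|g\|^2\ge v'+\|g\|^2$, a contradiction. ∎

The exponential weights turn this average progress into progress for every certificate.

**Lemma 4.** *If $K$ is sufficiently large in terms of $\eta$, every certificate $E=(a,s)$ ends the phase with $\sigma_E\ge s+K-a-5\eta K$.*

### 3.3 Bounds on the guarantee

*Proof of Theorem 1, part 1.* Every history in the statement occurs after some number $j$ of rounds of a phase with $K\ge q_\varepsilon$, so $q=K-j$. Choose $q_\varepsilon$ so large that Lemma 4 applies and $2+\frac12\ln(K+1)\le\eta K$.

Fix a consistent function. Let $v_i$ be the incumbent value after $i$ rounds of the phase. We may assume $v_K>f_\star$, since otherwise the payoff is infinite. Put $\Sigma=R/\sqrt{v_K-f_\star}$. The payoff is at least $\Sigma^2/2$, and $\Sigma\ge S$ by Lemma 1. With $p=q-8\eta K$, we claim that
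$$
S+p\le\sqrt2\,(1+\eta)\,\Sigma. \tag{6}
$$

If $S>3p$, then $S+p\le4S/3\le\sqrt2\,\Sigma$. Otherwise $p>0$ and $s_*:=S^2/p\le9K$. The grid then contains a certificate $(a,s)$ with
$$j\le a\le j+2\eta K,\qquad s_*-\eta K\le s\le s_*+\eta.$$
By Lemma 4, it ends with $\sigma\ge s_*+p$. Lemmas 2 and 1 give
$$
(s_*+p)^2(v_K-f_\star)\le s^2(v_a-f_\star)+R^2\le R^2\Big(1+\frac{s^2}{S^2}\Big)\le(1+\eta)^2R^2\Big(1+\frac{S^2}{p^2}\Big).
$$
The last step uses $s/S\le S/p+\eta$. Since $s_*+p=(S^2+p^2)/p$, this rearranges to $(1+\eta)\Sigma\ge\sqrt{S^2+p^2}$, which implies (6).

Applying (6) to the history at the start of the phase gives $(1-8\eta)K\le\sqrt2(1+\eta)\Sigma$. Hence Lemma 1 yields
$$
\sqrt{2V(\mathcal H)}\le S+p+9\eta K\le\frac{(1+\eta)^2}{1-8\eta}\,\sqrt2\,\Sigma .
$$
Thus $V(\mathcal H)$ is at most $2(1+\eta)^4/(1-8\eta)^2=2+O(\eta)$ times the payoff. ∎

## 4 Dynamic lower bounds for limited memory

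Take $x_0=0$, and let $m=q+1$ be the number of moves Alice has left, counting $x_N$. We assume that $m$ is large and that $N$ is large in terms of $m$. The symbol $o(1)$ refers to $m\to\infty$, uniformly in $N$ and $d$. The notation of Section 3 is no longer in use.

### 4.1 Overview of the construction

The history contains $M=\Theta(N/m)$ *hidden cuts*, each pointing into its own block of coordinates. Its last record selects one block $\beta$ and supplies an incumbent. Together with the hidden cut of block $\beta$, this record makes the history worth $S\approx m$ iterations.

Alice must commit her memory before $\beta$ is selected, so she has nearly lost some block. Three features stop her from recovering it. The hidden cut is exposed only far along a *key* direction, and keys are revealed one at a time. The incumbent lies far away in a direction orthogonal to the minimizer. Finally, a zero-chain lies above the hidden cut and stays hard however Alice mixes the incumbent into her queries.

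### 4.2 Construction

Set
$$
\alpha=m^{-1/2},\qquad \zeta=m^{-2},\qquad \theta=\zeta^2/6,\qquad M=\lfloor N/(4m)\rfloor,\qquad C=4M/\zeta,
$$
$$
\omega_i=1-2i\zeta,\qquad D_i=\frac1\alpha+\frac{i-1}{1-2\alpha}\quad(1\le i\le m),\qquad D=\sum_{i=1}^mD_i .
$$
Then $D_m=(1+o(1))m$ and $D=(\frac12+o(1))m^2$.

Let $e,e',e_1,\dots,e_M$ be orthonormal, with span $Y$. Let $Z=Y^\perp$, with orthogonal projection $\Pi$. In $Z$, choose orthonormal *frame vectors* $\kappa_b,u_{b,1},\dots,u_{b,m}$ for $1\le b\le M$. Those with index $b$ form *block $b$*. Write $Z(B)$ for the span of the blocks with indices in $B$. We use the following affine functions of $x$:
$$
r=\langle e,x\rangle,\quad t=\zeta\langle e',x\rangle,\quad s_b=C\langle e_b,x\rangle,\quad c_b=\zeta\langle\kappa_b,x\rangle,\quad w_{b,i}=\omega_i-\langle u_{b,i},x\rangle .
$$

The chain is built from
$$
\varphi(w,t)=\max_{\alpha\le\rho\le1}\ (1-\rho)\Big(w-\frac t\rho\Big),
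$$
a Lipschitz version of $(\sqrt w-\sqrt t)_+^2$.

**Lemma 5.** *The function $\varphi$ is convex and nonnegative. It is nondecreasing and $1$-Lipschitz in $w$. For $t\ge0$, it vanishes when $w\le t$, and $\varphi(w,t)\ge w/2-t$. For $t\ge0$ and $w>0$, it is differentiable and $w\,(\partial_w\varphi)^2\le\varphi$.*

Define
$$
H_{b,i}=\frac t{D_m}+\frac{\varphi(w_{b,i},t)}{D_i},\qquad
\Lambda_b=\frac t{D_m}+\frac{1-\alpha}{D}\sum_{i=1}^m\Big(w_{b,i}-\frac t\alpha\Big).
$$
Taking $\rho=\alpha$ and averaging with weights $D_i/D$ shows that
$$
\Lambda_b\le\max_iH_{b,i}. \tag{7}
$$
Since $m/\alpha\le D\le mD_m$, the coefficient of $t$ in $\Lambda_b$ lies in $[-1,0]$. Consequently,
$$
t\ge0\ \text{ and }\ \max_iw_{b,i}\le1\quad\Longrightarrow\quad \Lambda_b\le\alpha\ \text{ and }\ H_{b,i}\le\alpha(1+t). \tag{8}
$$

Let $(d_0,\dots,d_{M+2})=(0,e',e_1,\dots,e_M,\kappa_1)$. For $\beta\in\{1,\dots,M\}$, define $h_\beta$ on the set
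$$\{x:\ t\ge0,\ s_\beta\ge0,\ \|\Pi x\|\le5/\zeta\}$$
as the maximum of the following pieces, and as $+\infty$ elsewhere.

| Piece | Formula | Range |
|---|---|---|
| opening | $O_i=(i+1)(2-r)-\frac{i(i+2)}2-\frac{\langle d_i,x\rangle}C$ | $0\le i\le M+2$ |
| key | $E_b=c_b-c_{b+1}-1$ | $1\le b<M$ |
| hidden | $T_b=\Lambda_b+s_b-c_b-\zeta$ | $1\le b\le M$ |
| mask | $1+s_b$ | $b\ne\beta$ |
| chain | $H_{\beta,i}+s_\beta$ | $1\le i\le m$ |

The hard function is the Moreau envelope
$$f_\beta(x)=\min_y\ h_\beta(y)+\tfrac12\|x-y\|^2 .$$
It is convex and $1$-smooth, with the same minimum and minimizers as $h_\beta$. If an affine minorant $\ell$ of $h_\beta$ is tight at $y$, then the query $x=y+\nabla\ell$ has gradient $\nabla \ell$, has $x^+=y$ and $f_\beta(x)^+=\ell(y)$, and produces the cut $\ell$. We may therefore specify the history $\mathcal H_\beta$ by the following pairs $(\ell,y)$, in order.

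- **(a)** For $i=0,\dots,M+2$: $\ \ell=O_i$ and $y=(1-i)e+d_i/C$.
- **(b)** For $b=1,\dots,M-1$: $\ \ell=E_b$ and $y=2e+(4/\zeta)\kappa_b-\nabla E_b$.
- **(c)** For $b=1,\dots,M$: $\ \ell=T_b$ and $y=2e-(4/\zeta)\kappa_b+\frac{1-\alpha}D\sum_iu_{b,i}$.
- **(d)** Copies of the first record, until there are $N-q-1$ records.
- **(e)** $\ell=A:=t/D_m-s_\beta/\alpha$ and $y=2e+e'/\zeta-\frac2C\sum_{b\ne\beta}e_b$.

Only the last record depends on $\beta$. Its query and gradient lie in $Y$.

### 4.3 Lower bound guarantees

The first proposition evaluates the subgame.

**Proposition 2.** *$\mathcal H_\beta$ is a history of the minimization game, it is consistent with $f_\beta$, and $(2-o(1))m^2\le V(\mathcal H_\beta)<\infty$. Moreover, $\min f_\beta=0$, attained at a point with $\|x_\star\|^2\le m+5$.*

The second limits what a query reveals. Call $x$ *blind* to a frame vector $u$ if $|\langle u,x\rangle|\le\theta\|\Pi x\|$. For a set $B$ of block indices, let $B^+$ consist of $1$ and all block indices within distance one of $B$.

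**Proposition 3.** *Let $1\le j\le m$ and $\beta\notin B^+$. Suppose $x$ is blind to every frame vector in the blocks outside $B$, except possibly $u_{\beta,1},\dots,u_{\beta,j-1}$. Obtain $h'$ from $h_\beta$ by deleting the pieces $T_b$ with $b\notin B$, the pieces $E_b$ with $b,b+1\notin B$, and the chain pieces with $i>j$. Then $f_\beta$ and the Moreau envelope of $h'$ have the same value and gradient at $x$. Furthermore,*
$$
\nabla f_\beta(x)\in Y+Z(B^+)+\operatorname{span}\{x,u_{\beta,1},\dots,u_{\beta,j}\},\qquad f_\beta(x)\ge\frac{1-2\alpha}{2D_m}.
$$

If Proposition 3 applies to $x_N$, the two propositions bound Alice's payoff by
$$
\frac{(m+5)D_m}{1-2\alpha}=(1+o(1))m^2\le\Big(\frac12+o(1)\Big)V(\mathcal H_\beta). \tag{9}
$$

*Proof of Theorem 1, part 2.* Let $U$ be the image under $\Pi$ of Alice's subspace just before record (e). It has dimension at most $k$ and does not depend on $\beta$.

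We first list the blocks she might reach. Let $A_0=\{1\}$. For $j=1,\dots,m$, let $U_j$ be the projection of $U$ onto $Z(A_{j-1})^\perp$. Form $B_j$ by adding to $A_{j-1}$ every block containing a frame vector whose projection onto $U_j$ has norm greater than $\theta/2$. Put $A_j=B_j^+$.

The squared norms of these projections sum to at most $k$, so $|B_j\setminus A_{j-1}|\le4k/\theta^2$. Every index in $A_m$ is within distance $m$ of $1$ or of an index added in this way. Therefore
$$|A_m|\le(2m+1)(1+4mk/\theta^2).$$
This is less than $M$ when $1\le k\le c_qN$ and $c_q$ is small enough. Choose $\beta\notin A_m$, and let Bob answer with $f_\beta$.

We show by induction that, before her $j$th move, Alice's subspace lies in
$$
X_j=Y+U+Z(A_{j-1})+\operatorname{span}\{u_{\beta,i}:i<j\}.
$$
This holds for $j=1$. For her move $x\in X_j$, write $\Pi x=\xi+\xi'$ with $\xi\in U_j$ and $\xi'\in Z(A_{j-1})+\operatorname{span}\{u_{\beta,i}:i<j\}$. Projecting away the latter space and using $\beta\notin B_j$ gives
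$$
\|\Pi x\|^2\ge\|\xi\|^2-\sum_{i<j}\langle u_{\beta,i},\xi\rangle^2\ge(1-m\theta^2/4)\|\xi\|^2\ge\|\xi\|^2/4 .
$$
Let $u$ be a frame vector in a block outside $B_j$, other than $u_{\beta,1},\dots,u_{\beta,j-1}$. Then
$$|\langle u,x\rangle|=|\langle u,\xi\rangle|\le\theta\|\xi\|/2\le\theta\|\Pi x\|.$$
So Proposition 3 applies with $B=B_j$, and the new gradient lies in $X_{j+1}$. At $j=m$ it applies to $x_N$, and (9) completes the proof. ∎

We now prove the two propositions.

*Proof of Proposition 2.* Every listed $y$ lies in the domain of $h_\beta$ and satisfies the hypothesis of (8) for all blocks. We check that each cut is tight and that each query is in the span of the earlier gradients.

**Records (a).** At the $i$th point,
$$O_j=\tfrac12\big((i+1)^2+1-(i-j)^2\big)-\langle d_i,d_j\rangle/C^2,$$
which is largest for $j=i$. For $i=0$, we have $O_0=1$ and all other pieces are at most $1$. For $i\ge1$, we have $O_i>2$ and all non-opening pieces are at most $2$. The queries are $-2ie$, and $g_0=-e$. These gradients span $Y+\operatorname{span}\{\kappa_1\}$.

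**Records (b).** Here $E_b=3-2\zeta^2$ and all other pieces are at most $1$. The query is $2e+(4/\zeta)\kappa_b$, and its gradient adds $\kappa_{b+1}$ to the span.

**Records (c).** Here $\Lambda_b\ge0$, so $T_b\ge4-\zeta$. All other pieces are at most $3$. The query lies in $Y+\operatorname{span}\{\kappa_b\}$.

**Record (e).** Here $t=1$, $s_\beta=0$, and $s_b=-2$ for $b\ne\beta$. Each chain piece equals $1/D_m$, and $T_\beta\le1/D_m$ by (7). All other pieces are nonpositive. On the whole domain, $h_\beta\ge t/D_m+s_\beta\ge A$. Hence $A$ is a minorant that is tight at $y$.

The same inequality gives $h_\beta\ge0$. Every piece is nonpositive at the feasible point
$$
x_\star=2e+\sum_i\omega_iu_{\beta,i}-\frac2C\sum_{b\ne\beta}e_b ,
$$
so this point is a minimizer, and $\|x_\star\|^2\le m+5$.

The incumbent value is $v=1/D_m>0$, so $V(\mathcal H_\beta)$ is finite by Lemma 1. In (3), put weight $\lambda$ on $T_\beta$ and $\alpha\lambda$ on $A$. The terms in $s_\beta$ cancel, and
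$$
\|\nabla T_\beta+\alpha\nabla A\|^2=\frac{(1-\alpha)^2m}{D^2}+O(\zeta^2)=\frac{4+o(1)}{m^3},
$$
$$
T_\beta(0)+\alpha A(0)-(1+\alpha)v=\frac{1+o(1)}m .
$$
Thus some $\lambda=(\frac12-o(1))m^2$ is feasible, and $S\ge(1-o(1))m$. By Lemma 1, $V(\mathcal H_\beta)\ge(S+q)^2/2\ge(2-o(1))m^2$. ∎

*Proof of Proposition 3.* Let $y$ minimize $h'(y)+\frac12\|x-y\|^2$. Since $h'\le h_\beta$, the two envelopes have the same value and gradient at $x$ if every deleted piece is at most $h'(y)$ at $y$.

The optimality condition, projected onto $Z$, reads $\Pi(x-y)=a+\nu\Pi y$. Here $\nu\ge0$, and $a$ is the $Z$-component of a convex combination of subgradients at $y$ of the retained pieces. In particular,
$$\|a\|\le1,\qquad |\langle\kappa_b,a\rangle|\le\zeta\ \text{ for all } b,\qquad a\in Z(B^+)+\operatorname{span}\{u_{\beta,1},\dots,u_{\beta,j}\}.$$
With $\tilde x=\Pi x/(1+\nu)$, we obtain
$$
\Pi y=\tilde x-\frac a{1+\nu}. \tag{10}
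$$
This places $x-y$ in the claimed subspace. It also gives $\|\tilde x\|\le6/\zeta$, so $|\langle u,\tilde x\rangle|\le\zeta$ whenever $x$ is blind to $u$. All coordinates below are evaluated at $y$.

**Key pieces.** For $b\notin B$, (10) gives $|c_b|\le2\zeta^2\le\zeta$. So every deleted $E_b$ is negative, whereas $h'\ge0$.

**Hidden pieces with $b\notin B\cup\{\beta\}$.** The vector $a$ is orthogonal to each $u_{b,i}$, so $w_{b,i}\le\omega_i+\zeta\le1$. By (8), $T_b\le\alpha+s_b$, which is below the mask.

**Chain pieces.** Put $w=\omega_j-\langle u_{\beta,j},\tilde x\rangle\ge1-\alpha$ and $w'=w_{\beta,j}$. For $i>j$,
$$w_{\beta,i}\le\omega_i+\zeta\le\omega_j-\zeta\le w.$$
The only retained piece involving $u_{\beta,j}$ is the $j$th chain piece. So (10) and Lemma 5 give $0\le w-w'\le1/D_j\le\alpha$. In particular, $w'\ge1-2\alpha>0$, and $\varphi$ is differentiable at $(w',t)$. Using (10) again,
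$$w-w'\le\partial_w\varphi(w',t)/D_j\le\partial_w\varphi(w,t)/D_j.$$
Convexity and Lemma 5 now yield
$$
\varphi(w',t)\ge\varphi(w,t)-\frac{(\partial_w\varphi(w,t))^2}{D_j}\ge\Big(1-\frac1{wD_j}\Big)\varphi(w,t).
$$
For $i>j$, we also have
$$
\frac{D_j}{1-1/(wD_j)}=D_j+\frac1{w-1/D_j}\le D_j+\frac1{1-2\alpha}\le D_i .
$$
Hence $\varphi(w',t)/D_j\ge\varphi(w,t)/D_i\ge\varphi(w_{\beta,i},t)/D_i$. That is, $H_{\beta,j}\ge H_{\beta,i}$.

**The piece $T_\beta$.** By $|c_\beta|\le\zeta$ and (7), it is at most the largest chain piece. By the previous case, that is at most $h'(y)$.

Finally, Lemma 5 gives
$$f_\beta(x)\ge H_{\beta,j}\ge\frac{t+\varphi(w',t)}{D_m}\ge\frac{w'}{2D_m}\ge\frac{1-2\alpha}{2D_m}. \qquad ∎$$

## 5 Memory measured in bits

A method could also compress its history by sketching or quantization, or leave the gradient span. The same instances rule this out, even if memory is restricted at a single moment.

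A *$Q$-bit method* reads the first $n-1$ records and reduces them to a message of $Q$ bits. It then receives the last record exactly and continues deterministically, with unlimited memory. Its moves are arbitrary points of $\mathbb R^d$, given by Borel functions of the message, the last record and the later replies. In our instances the last record contains the incumbent, so the incumbent is never rounded.

**Theorem 2.** *For $\varepsilon\in(0,1)$ and $q\ge q_\varepsilon$, there are $c_q>0$ and $N_q$ such that the following holds for $N\ge N_q$ and $d\ge N+1$. Every $Q$-bit method with $Q\le c_qNd$ has $\Gamma(\mathcal H)\le V(\mathcal H)/(2-\varepsilon)$ at one of the histories $\mathcal H_\beta$, for some choice of frame vectors.*

*Proof.* Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $m$. Fix $Y$, and suppose that the method beats (9) on $f_\beta$ for every frame and every $\beta$. Fix $M'=\Omega(N)$ values of $\beta$ whose windows $[\beta-m,\beta+m]$ are disjoint subsets of $[2,M]$. For a given frame, all of them produce the same message.

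**Every run contains a lucky move.** Call move $j$ *lucky* if it is not blind to some frame vector, other than $u_{\beta,1},\dots,u_{\beta,j-1}$, in a block $b$ with $|b-\beta|\le m+1-j$.

If move $j$ is not lucky, let $B_j$ be the set of blocks $b\neq\beta$ containing a vector to which it is not blind. Bessel's inequality gives $|B_j|\le\theta^{-2}$. Every index in $B_j$ is at distance at least $m+2-j\ge2$ from $\beta$. So Proposition 3 applies with $B=B_j$. Since the method beats (9), some move is lucky.

Let $j$ be the first lucky move, and let $u$ be a frame vector witnessing this. By Proposition 3, the reply to move $i<j$ can be computed from $\beta$, the set $B_i$, the blocks in $B_i^+$, and $u_{\beta,1},\dots,u_{\beta,i}$. Each block in $B_i^+$ is at distance at least $m+2-j$ from $\beta$, so $u$ is not among these vectors.

Define the *label* of the run to be $\beta$, $j$, the index of $u$, and $B_1,\dots,B_{j-1}$. There are $N^{O(1)}$ labels. Given the message and label, the lucky move is a fixed Borel function of $T=O(1)$ specified frame vectors, none of which is $u$.

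**Many lucky moves are unlikely.** Join two values of $\beta$ if the witness of one is among the $T$ vectors used by the other. The witnesses are distinct, so this graph has at most $TM'$ edges. By Turán's theorem, it has an independent set of size $p=\lceil M'/(2T+1)\rceil=\Omega(N)$.

Thus every frame belongs to an event, specified by one message and $p$ labels, of the following form. There are $p$ specified frame vectors and $p$ points depending only on the *other* frame vectors, and each point fails to be blind to its vector.

Draw the frame uniformly at random. Condition on the other vectors, and reveal the $p$ specified ones in turn. Each is uniform on the unit sphere of a subspace of $Z$ of dimension at least $d-M(m+2)-2\ge d/2$. By the spherical cap bound, the event has probability at most $(2e^{-\theta^2d/4})^p$. These events cover all frames, so
$$
1\le2^Q\big(N^{O(1)}e^{-\theta^2d/4}\big)^p .
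$$
For large $N$ and $d>N$, this forces $Q\ge p\theta^2d/8=\Omega(Nd)$. ∎

## 6 Conclusion and discussion

In subgames with many rounds left, remembering the whole history is worth a factor of two. Boundedly many vectors approach this factor, and improving on it requires memory proportional to the size of the history. SPGM's guarantee can exceed OGM's by orders of magnitude, but a method that keeps its best point already achieves that guarantee up to a constant, without certifying it.

This compares worst cases within each subgame. It does not limit how much memory can help on an individual function. Two questions remain open: the exact constant on a method's own histories, and whether a fixed number of vectors, independent of $\varepsilon$, can approach the factor two.

## A Deferred proofs

*Proof of Lemma 1.* Since $\ell_0(x_0)-v\ge\|g_0\|^2$, weight $2$ on the first record is feasible in (3). Hence $S\ge2$.

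For any feasible $\lambda$, put $\bar g=\sum_i\lambda_ig_i$. By (2),
$$
\sum_i\lambda_i(v-f_\star)\le\sum_i\lambda_i(v-\ell_i(x_0))+\langle\bar g,x_0-x_\star\rangle\le-\tfrac12\|\bar g\|^2+R\|\bar g\|\le\tfrac12R^2 .
$$
This proves $v-f_\star\le R^2/S^2$.

Let $F(\sigma)=\sqrt{2P(\sigma^2/2)}=1+\sqrt{1+\sigma^2}$. This map is increasing and $1$-Lipschitz on $[0,\infty)$. It satisfies $F(0)=2$ and $\sigma+1\le F(\sigma)\le\sigma+1+\frac1{2\sigma}$. Since $t\le\bar P(t)\le P(t)$,
$$
S+q\le F^q(S)\le\sqrt{2V(\mathcal H)}\le F^{q+1}(S)\le S+F^{q+1}(0)=S+\bar\sigma_q .
$$
Finally, $\bar\sigma_i\ge i+2$ gives
$$\bar\sigma_q\le q+2+\sum_{i=0}^{q-1}\frac1{2(i+2)}\le q+2+\tfrac12\ln(q+1). \qquad ∎$$

*Proof of Lemma 4.* Call a round *capped* if some $\rho_E=G$. A certificate becomes inactive once its clock reaches $K$, so there are at most $J(K/G+1)=\eta K+J$ capped rounds.

Let $\Phi=\sum_{E\text{ active}}e^{-\gamma c_E}$. For $\rho\in[0,G]$, we have $\gamma\rho\le\eta$, and hence $e^{-\gamma\rho}\le1-\gamma(1-\eta)\rho$. By Lemma 3, an uncapped round multiplies $\Phi$ by at most $e^{-\gamma(1-\eta)}$. This also holds when $\Phi=0$. A capped round does not increase $\Phi$.

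Let $u$ count the uncapped rounds so far. Then $\Phi e^{\gamma(1-\eta)u}$ increases only when a certificate is created. Each creation adds at most $1$, because $u\le a$ at that time. So this quantity never exceeds $J$. Every certificate still active at the end therefore has
$$
c_E\ge(1-\eta)(K-\eta K-J)-\frac{\ln J}\gamma\ge K-3\eta K
$$
for large $K$. Inactive certificates have $c_E\ge K$.

It remains to compare $\sigma_E$ with the clock. One round increases $\sigma$ by
$$\sqrt{\sigma^2+2\sigma\rho}-\sigma\ge\rho\Big(1-\frac{\rho}{2\sigma}\Big),$$
which is at least $(1-\eta)\rho$ when $\sigma\ge G/\eta$. Since $\sigma\ge\eta$ throughout, each round increases $\sigma^2$ by at least $2\eta\rho$. So the rounds beginning with $\sigma<G/\eta$ add at most $G+G^2/(2\eta^3)$ to the clock, which is at most $\eta K$ for large $K$. Therefore
$$
\sigma_E-s\ge(1-\eta)(K-a-4\eta K)\ge K-a-5\eta K . \qquad ∎
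$$

*Proof of Lemma 5.* The function $\varphi$ is a maximum of linear functions whose slopes in $w$ lie in $[0,1]$. Taking $\rho=1$ gives $\varphi\ge0$, and taking $\rho=\frac12$ gives $\varphi\ge w/2-t$. If $t\ge0$ and $w\le t$, every term in the maximum is nonpositive.

For $w>0$ and $t\ge0$, the maximizer $\rho$ is unique: it is the point of $[\alpha,1]$ nearest to $\sqrt{t/w}$. Hence $\varphi$ is differentiable, with $\partial_w\varphi=1-\rho$. If $\rho=1$, the claimed inequality is trivial. Otherwise $t\le\rho^2w$, so $\varphi=(1-\rho)(w-t/\rho)\ge(1-\rho)^2w$. ∎
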